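\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\kA}{\kappa_{\mathcal A}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{The Sharp Global Linear Rate of the Proximal Alternating Predictor-Corrector Method under Pointwise Quadratic Supportability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case linear rate of the Proximal Alternating Predictor-Corrector (PAPC) method on saddle point problems whose smooth term is pointwise quadratically supportable. Luke and Shefi proved linear convergence for injective linear mappings and globally Lipschitz gradients. We replace injectivity by quadratic growth of the dual function, which we show to be necessary, and we need Lipschitz continuity only on bounded sets. In the injective case our estimate lowers the number of iterations per digit of accuracy to $O(\kappa_f+\sqrt{\kappa_f\kA})$, where $\kappa_f$ and $\kA$ are the condition numbers of the smooth term and of $\A^T\A$. The best earlier bound known to us for PAPC is $O(\kappa_f+\kA)$, and it assumes strong convexity. In particular, the unmodified method is an optimal first-order method whenever $\kA\ge\kappa_f$. The results are applied to total variation denoising and to statistical multiresolution estimation.
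\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25, 65K05; Secondary 49J52, 49M29, 90C47.}

\section{Introduction}

The Proximal Alternating Predictor-Corrector (PAPC) method \cite{LV,CHZ,DST} minimizes $f(x)+g(\A^Tx)$, where $f$ is smooth and convex and $g$ is convex. It uses only $\nabla f$, the proximal map of $g$, and products with $\A$ and $\A^T$, with a primal step size $\tau$ and a dual step size $\sigma$. Luke and Shefi \cite[Theorem 3.1]{LS} proved global linear convergence under three hypotheses: $\nabla f$ is $L_f$-Lipschitz on the whole space, $\lambda:=\lambda_{\min}(\A^T\A)$ is positive, and $f$ is \emph{pointwise quadratically supportable} at the solution with a constant $\mu>0$. The last condition is weaker than strong convexity. For $\tau L_f<1$ and $\tau\sigma\|\A\|^2\le1$ they obtain the contraction factor $1/(1+\delta_{LS})$ for a weighted squared distance to the solution, where
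\[
\delta_{LS}=\min\left\{\frac{(\alpha-1)(1-\tau L_f)\tau\sigma\lambda}{\alpha},\ \frac{\mu\tau\sigma\lambda}{\alpha\tau L_f^2+\sigma\lambda}\right\},\qquad\alpha>1 .
\]
Put $\kappa_f=L_f/\mu$ and $\kA=\|\A\|^2/\lambda$. For all admissible parameters, $\delta_{LS}\le\min\{\tau\mu,\tau\sigma\lambda\}$ and $1/\delta_{LS}\ge\max\{\kA,2\kappa_f\sqrt{\kA}\}$.

We improve this theorem in three respects. The first concerns the hypotheses. Theorem \ref{t:main} makes no assumption on the rank of $\A$. It shows that the squared distance to the set of saddle points is at most $2(1+\delta)^{-k}$ times its initial value, with
\[
\delta=\tfrac16\min\{\tau\mu,\ \sigma\nu\},
\]
where $\nu$ is a constant of quadratic growth of the dual function. The gradient of $f$ has to be Lipschitz only on bounded sets, an extension that was posed as a challenge in \cite[Section 2]{LS}. The admissible $\tau$ then depends on the starting point.

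The second concerns the rate. When $\lambda>0$, the theorem holds with $\delta=\frac16\min\{\tau\mu,\sigma\lambda/L_f\}$. Thus $\tau\sigma\lambda$, which never exceeds $1/\kA$, is replaced by a quantity that is larger by the factor $1/(\tau L_f)$. A short primal step and a long dual step then give the complexity
\[
O\big((\kappa_f+\sqrt{\kappa_f\kA})\log(1/\varepsilon)\big)
\]
for every convex $g$ (Corollary \ref{c:rank}). For $\kA\ge\kappa_f$ this meets the lower bound $\Omega(\sqrt{\kappa_f\kA}\log(1/\varepsilon))$ for linear-span first-order methods, which holds already for strongly convex $f$; see \cite{SCKR} and \cite[Theorem 4.2]{LG}. For $\kA\le\kappa_f$, a restart argument given in the appendix reaches the same bound with a known momentum variant of PAPC. Passing from strong convexity to pointwise quadratic supportability therefore does not change the order of complexity.

The third is sharpness. Quadratic growth of the dual function is necessary for a linear rate that is uniform in the starting point (Theorem \ref{t:nec}). When $\lambda>0$, the order of our exponent cannot be improved for any pair of step sizes in the range considered (Theorem \ref{t:lower}). We have not optimized the absolute constants, and we do not treat the larger step sizes of \cite{LY}.

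Section \ref{s:ex} returns to the two applications of \cite{LS}. For total variation denoising of a signal of length $n$, the guarantee drops from order $n^2$ to order $n$ iterations per digit. For statistical multiresolution estimation, where $\A$ has a nontrivial kernel, we obtain linear convergence and an a posteriori error bound.

The closest earlier estimates for PAPC assume strong convexity. Linear convergence for injective $\A$ goes back to Chen, Huang and Zhang \cite{CHZ}. Condat and Richt\'arik \cite[Theorem 2]{CR} give the factor $\max\{(1-\tau\mu)^2,(\tau L_f-1)^2,1-\tau\sigma\lambda\}$, and hence $O(\kappa_f+\kA)$ iterations per digit; see \cite{SCMR} for linear constraints. At $\tau=1/L_f$ their bound has the same order as ours and a better constant. Square-root dependence on $\kA$ has been obtained for strongly convex $f$ by changing the algorithm: with Chebyshev inner loops for linear constraints \cite{SCKR}, with sliding for smooth $g^*$ \cite{KB}, and with momentum for general $g$ by Li and Grigas \cite{LG}. The last work also uses short primal steps and the strong concavity modulus $\lambda/L_f$ of the dual function. Balancing the two step sizes is classical when $g^*$ is strongly convex \cite{CP}. Linear convergence of related methods under error bounds is studied in \cite{LFP,Fer}, the necessity of error bounds for fixed point iterations in \cite{LTT}, and an adaptive primal-dual method for locally Lipschitz gradients in \cite{VMC}.

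Our proof compares each iterate both with a solution and with an exponentially weighted average of the past iterates. This device is in the spirit of the Zames--Falb multipliers of control theory \cite{ZF,LRP}. The averages appear only in the analysis. We show in Section \ref{s:sharp} that the improved rate can come neither from a one-step estimate in the usual seminorm nor from an argument that uses only the monotonicity of $\partial g^*$.

\subsection{Notation.}
Norms and distances without a subscript are Euclidean. For a symmetric matrix $M\succeq0$ we write $\ip{a,b}_M=\ip{a,Mb}$ and $\|a\|_M^2=\ip{a,a}_M$, and $\dist_M$ is the distance in this seminorm. For a proper, lower semicontinuous (lsc), convex function $\varphi$, the conjugate is $\varphi^*$ and the subdifferential is $\partial\varphi$. The point $\prox_c^\varphi(a)$ is the minimizer of $\varphi+\frac1{2c}\|\cdot-a\|^2$. Standard facts of convex analysis are taken from \cite{VA}.

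\section{The model, the growth conditions and the algorithm}

The primal problem is
\begin{equation}\tag{$\mathcal P$}
\min_{x\in\R^n}\ f(x)+\sum_{i=1}^p g_i(A_i^Tx).
\end{equation}
For $y=(y_1,\dots,y_p)\in\R^m$ put $g(y)=\sum_ig_i(y_i)$ and $\A y=\sum_iA_iy_i$. The associated saddle point problem is
\begin{equation}\tag{$\mathcal M$}
\min_{x\in\R^n}\max_{y\in\R^m}\ K(x,y):=f(x)+\ip{x,\A y}-g^*(y).
\end{equation}
The next two assumptions are in force throughout.

\begin{assumption}\label{a:1}\leavevmode
\begin{enumerate}[(i)]
\item $f:\R^n\to\R$ is convex and differentiable, and $\nabla f$ is Lipschitz on bounded sets.
\item Each $g_i:\R^{m_i}\to(-\infty,+\infty]$ is proper, lsc and convex, and each $A_i:\R^{m_i}\to\R^n$ is linear.
\item $K$ has a saddle point.
\end{enumerate}
\end{assumption}

The saddle points form a closed convex set $U^*=X^*\times Y^*$. They are characterized by $\nabla f(\hat x)+\A\hat y=0$ and $\A^T\hat x\in\partial g^*(\hat y)$. The set $Y^*$ consists of the maximizers of the dual function $q(y)=\inf_xK(x,y)$, whose maximal value we denote by $q_*$.

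\begin{assumption}\label{a:2}
The function $f$ is pointwise quadratically supportable at a point $\hat x\in X^*$: for some $\mu>0$ and all $x$ near $\hat x$,
\begin{equation}\label{e:pqs}
D_f(x):=f(x)-f(\hat x)-\ip{\nabla f(\hat x),x-\hat x}\ge\tfrac\mu2\|x-\hat x\|^2 .
\end{equation}
\end{assumption}

By convexity, \eqref{e:pqs} then holds on every ball around $\hat x$ with a smaller constant. Doubling the radius costs at most a factor of two. Since $K(x,\hat y)-K(\hat x,\hat y)=D_f(x)$ for $\hat y\in Y^*$, we have $X^*=\{\hat x\}$. The set $Y^*$ need not be a singleton, or even bounded.

\begin{definition}[dual quadratic growth]
The dual function has \emph{quadratic growth} if there are $\nu>0$ and $r>0$ such that
\begin{equation}\label{e:qg}
q_*-q(y)\ge\tfrac\nu2\dist^2(y,Y^*)
\end{equation}
for all $y$ with $\dist(y,Y^*)\le r$.
\end{definition}

Concavity of $q$ along the segment from $y$ to its projection onto $Y^*$ shows that any radius $r'>r$ then works as well, with the constant $\nu r/r'$. We will twice use the known fact that subregularity of the subdifferential implies quadratic growth \cite{AG}. Here is the form we need.

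\begin{lemma}\label{l:sub}
Let $\varphi$ be proper, lsc and convex, with minimal value $0$ attained on the set $V\neq\emptyset$, and let $c,r>0$. Suppose that $\dist(v,V)\le c\|\zeta\|$ whenever $\dist(v,V)\le r$ and $\zeta\in\partial\varphi(v)$. Then $\varphi(v)\ge\dist^2(v,V)/(4c)$ whenever $\dist(v,V)\le r$.
\end{lemma}

\begin{proof}
Let $v'=\prox_c^\varphi(v)$. The proximal map is nonexpansive and fixes $V$ pointwise, so $\dist(v',V)\le r$. Since $(v-v')/c\in\partial\varphi(v')$, the hypothesis gives $\dist(v',V)\le\|v-v'\|$, and hence $\dist(v,V)\le2\|v-v'\|$. The subgradient inequality gives $\varphi(v)\ge\varphi(v')+\|v-v'\|^2/c\ge\|v-v'\|^2/c$.
\end{proof}

\subsection{The Algorithm}

\noindent\fbox{\parbox{0.97\linewidth}{
{\bf PAPC.} Choose $u^0=(x^0,y^0)$ and $\tau,\sigma>0$. For $k=1,2,\dots$ compute $u^k=(x^k,y^k)$ by
\begin{align*}
p^k&=x^{k-1}-\tau\big(\nabla f(x^{k-1})+\A y^{k-1}\big),\\
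y^k&=\prox_\sigma^{g^*}\big(y^{k-1}+\sigma\A^Tp^k\big),\\
x^k&=x^{k-1}-\tau\big(\nabla f(x^{k-1})+\A y^{k}\big).
\end{align*}}}

\medskip
Errors are measured in the seminorm used in \cite{LS}:
\[
H=\begin{pmatrix}\tau^{-1}I&0\\0&\sigma^{-1}I-\tau\A^T\A\end{pmatrix},\qquad d_k:=\dist_H(u^k,U^*).
\]
The following assumption names the constants and restricts the step sizes.

\begin{assumption}\label{a:3}
The numbers $R,\tau,\sigma,L_f,\mu>0$ and $\nu\ge0$ satisfy:
\begin{enumerate}[(i)]
\item on the ball $\|x-\hat x\|\le2\sqrt\tau R$, the gradient $\nabla f$ is $L_f$-Lipschitz and \eqref{e:pqs} holds;
\item \eqref{e:qg} holds whenever $\dist(y,Y^*)\le\sqrt\sigma R$;
\item $\tau L_f\le1$ and $\tau\sigma\|\A\|^2\le1$.
\end{enumerate}
\end{assumption}

Note that $\mu\le L_f$, so $\tau\mu\le1$, and that (ii) always holds with $\nu=0$. We consider starting points with $d_0\le R$. If $\nabla f$ is globally Lipschitz, $R$ can be taken as large as needed, so all step sizes and starting points of \cite{LS} are covered. In general, fix $u^0$ and the product $\tau\sigma$. Then
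\begin{equation}\label{e:radius}
\tau d_0^2\le\|x^0-\hat x\|^2+\frac\tau\sigma\dist^2(y^0,Y^*)
\end{equation}
stays bounded as $\tau\downarrow0$. One ball therefore serves in (i) for all small $\tau$, and $\tau L_f\le1$ holds once $\tau$ is small enough.

All proofs are written in rescaled variables. Fix $\hat y\in Y^*$, write $x=\hat x+\sqrt\tau z$ and $y=\hat y+\sqrt\sigma v$, and put
\[
F(z)=D_f(x),\quad h(v)=g^*(y)-g^*(\hat y)-\ip{\A^T\hat x,y-\hat y},\quad B=\sqrt{\tau\sigma}\A,\quad G=I-B^TB.
\]
The functions $F$, $F^*$ and $h$ are convex and nonnegative and vanish at $0$. Moreover $\|B\|\le1$, $0\preceq G\preceq I$, and $\|u-u'\|_H^2=\|z-z'\|^2+\|v-v'\|_G^2$. Since $K(x,y)-q_*=F(z)+\ip{z,Bv}-h(v)$, we have
\[
q_*-q(y)=D(v):=F^*(-Bv)+h(v).
\]
The function $F^*$ vanishes only on $\partial F(0)=\{0\}$. Hence $Y^*$ corresponds to
\[
V=\{v: Bv=0,\ h(v)=0\}.
\]
Let $P$ be the Euclidean projection onto $V$. For $v'\in V$ we have $\|v-v'\|_G^2=\|v-v'\|^2-\|Bv\|^2$. Consequently $\dist_G(v,V)=\|v-Pv\|_G$ and $\|Bv\|\le\dist(v,V)$.

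Let $(z_k,v_k)$ correspond to $u^k$, and put $s_k=\nabla F(z_{k-1})$. Because $p^k=x^k+\tau\A(y^k-y^{k-1})$, the iteration takes the form
\begin{equation}\label{e:it}
z_{k-1}-z_k=s_k+Bv_k,\qquad B^Tz_k+G(v_{k-1}-v_k)\in\partial h(v_k),
\end{equation}
and $d_k^2=\|z_k\|^2+\dist_G^2(v_k,V)$. Every point $(0,v')$ with $v'\in V$ is a fixed point.

On the ball $\|z\|\le2R$, the gradient $\nabla F$ is Lipschitz with constant $\ell:=\tau L_f$. Assumption \ref{a:3}(i) and convexity give
\begin{equation}\label{e:Flow}
F(z)\ge\tfrac{\tau\mu}2\|z\|\min\{\|z\|,2R\}\qquad\text{for all }z.
\end{equation}
Treating $\|z\|\le2R$ and $\|z\|>2R$ separately in the definition of $F^*$, we deduce
\begin{equation}\label{e:Fstar}
F^*(t)\le\frac{\|t\|^2}{2\tau\mu}\qquad\text{whenever }\|t\|\le\tau\mu R.
\end{equation}

The first proposition is a local version of the nonexpansiveness property found in \cite{CHZ}.

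\begin{proposition}\label{p:ne}
Let Assumption \ref{a:3} hold. Let $\Delta$ denote the difference between two PAPC sequences, both of which satisfy $\|z_{k-1}\|\le R$. Then
\begin{equation}\label{e:ne}
\|\Delta s_k\|^2\le\ip{\Delta s_k,\Delta z_{k-1}},\qquad
\|\Delta z_k\|^2+\|\Delta v_k\|^2\le\|\Delta z_{k-1}\|^2+\|\Delta v_{k-1}\|_G^2 .
\end{equation}
In particular, if $d_0\le R$, then $\|u^{k+1}-u^k\|_H$ is nonincreasing in $k$, and
\begin{equation}\label{e:fejer}
d_k^2\le\|z_k\|^2+\dist^2(v_k,V)\le d_{k-1}^2\le R^2\qquad(k\ge1).
\end{equation}
\end{proposition}

\begin{proof}
On the ball of radius $R$, all sufficiently fine mollifications of $F$ have Hessians between $0$ and $I$. In the limit, $I-2\nabla F$ is nonexpansive on this ball, which is the first inequality. It follows that
\[
\|\Delta z_k+B\Delta v_k\|=\|\Delta z_{k-1}-\Delta s_k\|\le\|\Delta z_{k-1}\|.
\]
Monotonicity of $\partial h$ gives
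\[
2\ip{\Delta z_k,B\Delta v_k}\ge2\ip{\Delta v_k-\Delta v_{k-1},\Delta v_k}_G\ge\|\Delta v_k\|_G^2-\|\Delta v_{k-1}\|_G^2.
\]
Expand the square of the first estimate and insert the second. Since $G+B^TB=I$, this proves \eqref{e:ne}. Comparison with the fixed point $(0,Pv_{k-1})$ gives \eqref{e:fejer} by induction. Comparison of the sequence with its own shift gives the monotonicity of the steps.
\end{proof}

We record one more consequence of \eqref{e:it}, which holds whatever the vector $s_k$ is. For $v'\in V$ we have $0\in\partial h(v')$ and $Bv'=0$. Monotonicity then yields $\ip{z_k,z_{k-1}-z_k-s_k}+\ip{v_{k-1}-v_k,v_k-v'}_G\ge0$. Taking $v'=Pv_{k-1}$ and expanding the inner products, we get
\begin{equation}\label{e:energy}
d_k^2+\|u^k-u^{k-1}\|_H^2+2\ip{s_k,z_k}\le d_{k-1}^2 .
\end{equation}

The next proposition gives two sources of dual quadratic growth.

\begin{proposition}\label{p:growth}
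Let parts (i) and (iii) of Assumption \ref{a:3} hold.
\begin{enumerate}[(i)]
\item If $\lambda=\lambda_{\min}(\A^T\A)>0$, then $Y^*$ is a singleton and Assumption \ref{a:3}(ii) holds with $\sigma\nu=\min\{\tau\mu,\sigma\lambda/L_f\}$.
\item If every $g_i$ is piecewise linear-quadratic, then Assumption \ref{a:3}(ii) holds with some $\nu>0$, whatever the rank of $\A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $b=\sqrt{\tau\sigma\lambda}$. Then $\|Bv\|\ge b\|v\|$, so $V=\{0\}$. The number $\beta=\min\{\tau\mu,b^2/\ell\}$ is the claimed value of $\sigma\nu$, and $\beta^2\le\tau\mu b^2/\ell\le b^2$. For $0<\|v\|\le R$ take
\[
z=-\frac{\beta\|v\|}{b}\,\frac{Bv}{\|Bv\|}.
\]
Then $\|z\|\le R$, so $F(z)\le\frac\ell2\|z\|^2\le\frac\beta2\|v\|^2$. Therefore $D(v)\ge\ip{-Bv,z}-F(z)\ge\frac\beta2\|v\|^2$.

(ii) If $\dist(v,V)\le R$, then $\|Bv\|\le R$. The choice $z=-Bv$ in the definition of $F^*$ gives
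\[
D(v)\ge\varphi(v):=\tfrac12\|Bv\|^2+h(v).
\]
The function $\varphi$ is convex and piecewise linear-quadratic \cite[Theorem 11.14]{VA}, and it attains its minimum $0$ exactly on $V$. The graph of $\partial\varphi$ is thus a finite union of polyhedra \cite[Proposition 12.30]{VA}. By Robinson's theorem \cite{Rob}, there are $c,\epsilon>0$ such that $\dist(v,V)\le c\|\zeta\|$ whenever $\zeta\in\partial\varphi(v)$ and $\|\zeta\|\le\epsilon$. Lemma \ref{l:sub} now applies with $r=R$ and the constant $\max\{c,R/\epsilon\}$.
\end{proof}

\section{Convergence analysis}

We measure progress by
\[
\Gamma_k:=F^*(s_k)+h(v_k)\ge0 .
\]
This is the dual gap $D(v_k)$ with $-Bv_k$ replaced by $s_k$. Unlike $D(v_k)$, it is always finite. The first lemma is a variant of the one-step inequality \cite[Lemma 3.1]{DST} that retains the term $F^*(s_k)$.

\begin{lemma}\label{l:step}
Let Assumption \ref{a:3} hold and let $d_0\le R$. For all $k\ge1$ and $v\in\dom h$,
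\begin{equation}\label{e:step}
2\big[\Gamma_k+F(z_k)+\ip{z_k,Bv}-h(v)\big]\le\|z_{k-1}\|^2-\|z_k\|^2+2\ip{v_{k-1}-v_k,v_k-v}_G .
\end{equation}
In particular,
\begin{equation}\label{e:desc}
d_k^2+2\Gamma_k+\tau\mu\|z_k\|^2\le d_{k-1}^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:fejer}, $z_{k-1}$ and $z_k$ lie in the ball of radius $R$. The descent lemma and the equality $F^*(s_k)=\ip{s_k,z_{k-1}}-F(z_{k-1})$ give
\[
F^*(s_k)+F(z_k)\le\ip{s_k,z_k}+\tfrac12\|z_k-z_{k-1}\|^2 .
\]
The inclusion in \eqref{e:it} gives
\[
h(v_k)-h(v)\le\ip{z_k,Bv_k-Bv}+\ip{v_{k-1}-v_k,v_k-v}_G .
\]
Adding these and using $s_k+Bv_k=z_{k-1}-z_k$ proves \eqref{e:step}. For \eqref{e:desc} take $v=Pv_{k-1}$, and use \eqref{e:Flow} together with $2\ip{v_{k-1}-v_k,v_k-v}_G\le\|v_{k-1}-v\|_G^2-\|v_k-v\|_G^2$.
\end{proof}

The second lemma converts a bound on $F^*(s)+h(v)$ into a bound on $\dist(v,V)$. Without strong convexity, $F^*$ may be nonsmooth and $D(v)$ may be infinite. We therefore apply the growth condition at a point between $v$ and $V$.

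\begin{lemma}\label{l:eb}
Let Assumption \ref{a:3} hold with $\beta:=\min\{\tau\mu,\sigma\nu\}>0$. Suppose that $\dist(v,V)\le R$ and $F^*(s)+h(v)\le\frac\beta2r^2$ for some $r\in[0,R]$. Then
\[
\dist(v,V)\le r+\frac{\|s+Bv\|}{\beta}.
\]
\end{lemma}

\begin{proof}
We may assume $r>0$, since the case $r=0$ follows in the limit. Put $e=s+Bv$. If $e=0$, then $D(v)\le\frac\beta2r^2$, and the claim follows from Assumption \ref{a:3}(ii). Otherwise define
\[
t=-\beta r\frac e{\|e\|},\qquad\theta=\frac{\beta r}{\beta r+\|e\|},\qquad v_\theta=\theta v+(1-\theta)Pv .
\]
Then $(1-\theta)t=-\theta e$, so $-Bv_\theta=\theta s+(1-\theta)t$. By \eqref{e:Fstar}, $F^*(t)\le\frac\beta2r^2$. Convexity and $h(Pv)=0$ give
\[
D(v_\theta)\le\theta\big(F^*(s)+h(v)\big)+(1-\theta)F^*(t)\le\tfrac\beta2r^2 .
\]
Since $\dist(v_\theta,V)=\theta\dist(v,V)\le R$, Assumption \ref{a:3}(ii) yields $\theta\dist(v,V)\le r$. This is the claim, because $r/\theta=r+\|e\|/\beta$.
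\end{proof}

\subsection{Main Results -- Linear Rate under Dual Quadratic Growth}

Applied directly to $(s_k,v_k)$, Lemma \ref{l:eb} would contain the large term $\|z_{k-1}-z_k\|/\beta$. If we first average over about $1/\beta$ iterations, these differences telescope and the factor $1/\beta$ cancels. Inequality \eqref{e:step} then controls the distance between $v_k$ and its average.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:1}--\ref{a:3} hold with $\nu>0$, and let $\{u^k\}$ be a PAPC sequence with $d_0\le R$. Then, for all $k\ge0$,
\begin{equation}\label{e:main}
\dist_H^2(u^k,U^*)\le\frac{2}{(1+\delta)^k}\dist_H^2(u^0,U^*),\qquad\delta=\frac16\min\{\tau\mu,\sigma\nu\}.
\end{equation}
The sequence converges to a saddle point $(\hat x,y^\infty)$, and
\begin{equation}\label{e:limit}
\frac1\tau\|x^{k+1}-\hat x\|^2+\frac1\sigma\|y^{k+1}-y^\infty\|^2\le\frac{8d_0^2}{(1+\delta)^k}.
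\end{equation}
\end{theorem}

\begin{proof}
Put $\beta=\min\{\tau\mu,\sigma\nu\}$ and $a=\beta/2$.

\emph{Step 1: the averages.} Set $\bar z_0=z_0$, $\bar v_0=Pv_0$, $\bar s_0=0$ and $\bar\Gamma_0=0$. For each of the four sequences $\phi\in\{z,v,s,\Gamma\}$ and each $k\ge1$, define
\begin{equation}\label{e:avg}
\bar\phi_k=\frac{\bar\phi_{k-1}+a\phi_k}{1+a},\qquad\text{equivalently}\qquad\bar\phi_k-\bar\phi_{k-1}=a(\phi_k-\bar\phi_k).
\end{equation}
We claim that, for all $k\ge0$,
\begin{equation}\label{e:inv}
F^*(\bar s_k)+h(\bar v_k)\le\bar\Gamma_k,\qquad\dist(\bar v_k,V)\le R,\qquad\bar s_k+B\bar v_k=a(\bar z_k-z_k).
\end{equation}
All three relations hold for $k=0$. The first two propagate by convexity and \eqref{e:fejer}. The third propagates because, by \eqref{e:it},
\[
(1+a)(\bar s_k+B\bar v_k)=a(\bar z_{k-1}-z_{k-1})+a(z_{k-1}-z_k)=a(1+a)(\bar z_k-z_k).
\]
Put $w_k=v_k-\bar v_k$ and $r_k=(2\bar\Gamma_k/a)^{1/2}$. By \eqref{e:avg},
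\begin{equation}\label{e:r}
r_k^2-r_{k-1}^2=2(\Gamma_k-\bar\Gamma_k)=2\Gamma_k-ar_k^2 .
\end{equation}

\emph{Step 2: comparison with a solution.} Since $\tau\mu\ge2a$, \eqref{e:desc} and \eqref{e:r} give
\begin{equation}\label{e:A}
(d_k^2+r_k^2)-(d_{k-1}^2+r_{k-1}^2)\le-ar_k^2-2a\|z_k\|^2 .
\end{equation}
In particular, $r_k\le d_0\le R$ for all $k$.

\emph{Step 3: comparison with the average.} The Fenchel--Young inequality and \eqref{e:inv} give
\[
F(z_k)+\ip{z_k,B\bar v_k}-h(\bar v_k)\ge\ip{z_k,\bar s_k+B\bar v_k}-\bar\Gamma_k=a\ip{z_k,\bar z_k-z_k}-\bar\Gamma_k .
\]
Insert this into \eqref{e:step} with $v=\bar v_k$ and use \eqref{e:r}:
\[
r_k^2-r_{k-1}^2+\|z_k\|^2-\|z_{k-1}\|^2\le2a\ip{z_k,z_k-\bar z_k}+2\ip{v_{k-1}-v_k,w_k}_G .
\]
By \eqref{e:avg} we have $v_{k-1}-v_k=w_{k-1}-(1+a)w_k$, and so
\[
2\ip{v_{k-1}-v_k,w_k}_G\le\|w_{k-1}\|_G^2-\|w_k\|_G^2-2a\|w_k\|_G^2 .
\]
Again by \eqref{e:avg},
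\[
\|\bar z_k\|^2-\|\bar z_{k-1}\|^2\le2\ip{\bar z_k,\bar z_k-\bar z_{k-1}}=2a\ip{\bar z_k,z_k-\bar z_k}.
\]
Define $W_k=r_k^2+\|z_k\|^2+\|\bar z_k\|^2+\|w_k\|_G^2$. The sum of the last three displays is
\begin{equation}\label{e:B}
W_k-W_{k-1}\le2a\big(\|z_k\|^2-\|\bar z_k\|^2-\|w_k\|_G^2\big).
\end{equation}
Now let $\Phi_k=d_k^2+r_k^2+\frac12W_k$. Adding one half of \eqref{e:B} to \eqref{e:A} yields
\begin{equation}\label{e:C}
\Phi_k-\Phi_{k-1}\le-aW_k .
\end{equation}

\emph{Step 4: $W_k$ controls $\Phi_k$.} We have $\bar\Gamma_k=\frac\beta2(r_k/\sqrt2)^2$. By \eqref{e:inv}, Lemma \ref{l:eb} applies to $(\bar s_k,\bar v_k)$ with $r=r_k/\sqrt2\le R$. As $G\preceq I$ and $a/\beta=1/2$, we obtain
\[
\dist_G(v_k,V)\le\|w_k\|_G+\dist(\bar v_k,V)\le\|w_k\|_G+\frac{r_k}{\sqrt2}+\frac{\|z_k\|}2+\frac{\|\bar z_k\|}2 .
\]
Since $\frac25+\frac13+\frac16+\frac1{10}=1$, the Cauchy--Schwarz inequality gives
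\[
\dist_G^2(v_k,V)\le\tfrac52\|w_k\|_G^2+\tfrac32r_k^2+\tfrac32\|z_k\|^2+\tfrac52\|\bar z_k\|^2 .
\]
Thus $d_k^2+r_k^2\le\frac52W_k$, that is, $\Phi_k\le3W_k$.

\emph{Step 5: conclusion.} By \eqref{e:C}, $(1+a/3)\Phi_k\le\Phi_{k-1}$, and $a/3=\delta$. Moreover $d_k^2\le\Phi_k$ and
\[
\Phi_0=d_0^2+\|z_0\|^2+\tfrac12\dist_G^2(v_0,V)\le2d_0^2 .
\]
This proves \eqref{e:main}. By \eqref{e:ne}, all points $(z_j,v_j)$ with $j>k$ lie in the Euclidean ball of radius $d_k$ around $(0,Pv_k)$. Since $d_k\to0$, the sequence converges to a point of $\{0\}\times V$. That point is within distance $2d_k$ of $(z_{k+1},v_{k+1})$, which gives \eqref{e:limit}.
\end{proof}

Q-linear convergence in the $H$-seminorm and an a posteriori error bound follow under the same hypotheses.

\begin{corollary}\label{c:post}
In the setting of Theorem \ref{t:main}, put $N=\lceil3/\delta\rceil$. For all $k\ge0$,
\[
d_{k+N}\le\tfrac12d_k,\qquad\frac{\|x^k-\hat x\|}{\sqrt\tau}\le d_k\le\frac7\delta\|u^{k+1}-u^k\|_H,\qquad d_{k+1}^2\le\Big(1-\frac{\delta^2}{98}\Big)d_k^2 .
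\]
\end{corollary}

\begin{proof}
Since $\delta\le1/6$, we have $(1+\delta)^N\ge2^{\delta N}\ge8$ and $2N\le7/\delta$. Theorem \ref{t:main}, started at $u^k$, gives the first claim. The steps are nonincreasing, so $d_k\le d_{k+N}+N\|u^{k+1}-u^k\|_H$, and the second claim follows. Finally, $\ip{s_{k+1},z_k}\ge\|s_{k+1}\|^2$ by \eqref{e:ne}, and so
\[
2\ip{s_{k+1},z_{k+1}}\ge2\|s_{k+1}\|^2-2\|s_{k+1}\|\,\|z_{k+1}-z_k\|\ge-\tfrac12\|z_{k+1}-z_k\|^2 .
\]
Now \eqref{e:energy} gives $d_{k+1}^2\le d_k^2-\frac12\|u^{k+1}-u^k\|_H^2$. The third claim follows from this and the second.
\end{proof}

We now specialize to the setting of \cite{LS} and choose the step sizes.

\begin{corollary}[injective linear mappings]\label{c:rank}
Suppose that $\lambda=\lambda_{\min}(\A^T\A)>0$, and let $(\hat x,\hat y)$ be the saddle point.
\begin{enumerate}[(i)]
\item Under parts (i) and (iii) of Assumption \ref{a:3}, the conclusions of Theorem \ref{t:main} hold for $d_0\le R$ with
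\[
\delta=\frac16\min\Big\{\tau\mu,\ \frac{\sigma\lambda}{L_f}\Big\}.
\]
\item Let $\nabla f$ be globally $L_f$-Lipschitz. Let \eqref{e:pqs} hold for $\|x-\hat x\|\le2\rho$, where $\rho>0$ and $\rho^2\ge\|x^0-\hat x\|^2+L_f^{-2}\|\A\|^2\|y^0-\hat y\|^2$. Choose
\[
\tau=\min\Big\{\frac1{L_f},\ \frac1{\sqrt{\mu L_f\kA}}\Big\},\qquad\sigma=\frac1{\tau\|\A\|^2}.
\]
Then $\|x^k-\hat x\|\le\varepsilon$ as soon as
\[
k\ge7\max\big\{\kappa_f,\sqrt{\kappa_f\kA}\big\}\,\log\frac{2\rho^2}{\varepsilon^2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorem \ref{t:main} with Proposition \ref{p:growth}(i). For (ii) take $R=\rho/\sqrt\tau$, so that $d_0\le R$ by \eqref{e:radius}. Since $\sigma\lambda/L_f=1/(\tau L_f\kA)$, the choice of $\tau$ gives $1/(6\delta)=\max\{\kappa_f,\sqrt{\kappa_f\kA}\}$. It remains to note that $\|x^k-\hat x\|^2\le\tau d_k^2\le2\rho^2(1+\delta)^{-k}$ and $\log(1+\delta)\ge\delta/(1+\delta)\ge6\delta/7$.
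\end{proof}

\subsection{Sharpness -- Necessity of Growth and Lower Bounds}\label{s:sharp}

By Corollary \ref{c:post}, $\lceil18/\min\{\tau\mu,\sigma\nu\}\rceil$ iterations halve the distance to $U^*$. The next theorem is a converse that holds for each individual problem.

\begin{theorem}\label{t:nec}
Let parts (i) and (iii) of Assumption \ref{a:3} hold. Suppose that, for some $N\ge1$, we have $d_N\le d_0/2$ for every starting point with $d_0\le R$. Then \eqref{e:qg} holds with
\[
\sigma\nu=\frac1{4N+2}
\]
for all $y$ with $\dist(y,Y^*)\le\sqrt\sigma\,\tau\mu R/4$. Consequently, the following are equivalent:
\begin{enumerate}[(i)]
\item there are $C>0$ and $\omega\in(0,1)$ such that $d_k\le C\omega^kd_0$ for all $k$ and all starting points with $d_0\le R$;
\item the dual function has quadratic growth.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\dist(v,V)\le r:=\tau\mu R/4$ and $\zeta\in\partial D(v)$. Since $\|Bv\|\le r$, \eqref{e:Fstar} shows that $F^*$ is finite near $-Bv$. The sum and chain rules therefore provide a point $z$ with
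\[
\nabla F(z)=-Bv,\qquad\zeta+B^Tz\in\partial h(v).
\]
From $F(z)\le\ip{\nabla F(z),z}\le r\|z\|$ and \eqref{e:Flow} we get $\|z\|\le R/2$. The starting point $(z_0,v_0)=(z,v)$ thus satisfies $d_0\le R$.

For this starting point, \eqref{e:it} reads
\[
z_0-z_1=B(v_1-v_0),\qquad B^Tz_0+v_0-v_1\in\partial h(v_1).
\]
Monotonicity of $\partial h$ gives $\|v_1-v_0\|\le\|\zeta\|$. Hence
\[
\|u^1-u^0\|_H^2=\|B(v_1-v_0)\|^2+\|v_1-v_0\|_G^2\le\|\zeta\|^2 .
\]
The steps are nonincreasing, so $d_0\le d_N+N\|\zeta\|$, and therefore $d_0\le2N\|\zeta\|$. By \eqref{e:fejer},
\[
\dist(v,V)\le\|v_0-v_1\|+\dist(v_1,V)\le\|\zeta\|+d_0\le(2N+1)\|\zeta\| .
\]
Lemma \ref{l:sub}, applied to $D$, proves the first assertion. It follows that (i) implies (ii). The reverse implication is Theorem \ref{t:main}.
\end{proof}

\begin{example}[full rank of each block is not enough]
The rank hypothesis in \cite{LS} is stated for each $A_i$ separately, while the proof uses $\lambda_{\min}(\A^T\A)>0$. The distinction matters. Take $n=1$, $p=2$, $A_1=A_2=1$, $f(x)=x^2/2$, $g_1^*=0$ and $g_2^*(t)=t^4/4$. Then $q(y)=-\frac12(y_1+y_2)^2-\frac14y_2^4$ and $Y^*=\{0\}$. Quadratic growth fails along the line $y_1=-y_2$, so by Theorem \ref{t:nec} there is no uniform linear rate.
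\end{example}

We next show that the exponent in Corollary \ref{c:rank}(i) has the right order for every admissible pair of step sizes, even for strongly convex quadratics.

\begin{theorem}\label{t:lower}
Let $0<\mu\le L_f$ and $0<\lambda\le\Lambda$. Consider the problem on $\R^3\times\R^2$ with
\[
f(x)=\tfrac\mu2x_1^2+\tfrac{L_f}2(x_2^2+x_3^2),\qquad\A y=(0,\sqrt\lambda\,y_1,\sqrt\Lambda\,y_2),\qquad g^*=0,
\]
whose saddle point is the origin. For all $\tau,\sigma>0$ with $\tau L_f\le1$ and $\tau\sigma\Lambda\le1$, there are a starting point with $x^0\ne0$ and a number $\omega\in[0,1)$ such that
\[
u^k=\omega^ku^0\quad(k\ge1),\qquad\omega\ge1-4\min\{\tau\mu,\sigma\lambda/L_f\}.
\]
\end{theorem}

\begin{proof}
Put $b=\sqrt{\tau\sigma\lambda}$ and $\beta=\min\{\tau\mu,b^2/\ell\}$. Each iteration multiplies the coordinate $x_1$ by $1-\tau\mu$, which settles the case $\tau\mu\le4\beta$.

Otherwise $\beta=b^2/\ell<\ell/4$. The rescaled pair of coordinates $(x_2,y_1)$ evolves independently of the others, through the matrix
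\begin{equation}\label{e:mat}
\begin{pmatrix}(1-\ell)(1-b^2)&-b(1-b^2)\\ b(1-\ell)&1-b^2\end{pmatrix}.
\end{equation}
Its characteristic polynomial $\chi$ satisfies
\[
\chi(1-t)=b^2-t\big(\ell+(2-\ell)b^2\big)+t^2 .
\]
Thus $\chi(1)>0$ and $\chi(1-2\beta)\le\beta(4\beta-\ell)<0$, so there is a real eigenvalue $\omega\in(1-2\beta,1)$. Since $0<b<1$, a corresponding eigenvector has a nonzero first entry.
\end{proof}

The largest admissible value of $\min\{\tau\mu,\sigma\lambda/L_f\}$ is $1/\max\{\kappa_f,\sqrt{\kappa_f\kA}\}$. Hence no other choice of step sizes in this range improves the order of Corollary \ref{c:rank}(ii).

The same problem shows that a constant factor in \eqref{e:main} is unavoidable. Applying \eqref{e:mat} to the vector $(0,1)^T$ gives $d_1^2=(1-\tau\sigma\lambda)d_0^2$. One-step estimates in the $H$-seminorm therefore cannot give fewer than order $\kA$ iterations per digit. The last example shows that the function values of $g^*$ are also essential.

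\begin{example}[monotonicity of $\partial g^*$ is not enough]
Identify $\R^2$ with $\mathbb C$. Let $\tau=\sigma=1$, $0<\epsilon\le1/4$, $F(z)=\frac\epsilon2|z|^2$ and $B=\epsilon I$. For every convex $h$, Corollary \ref{c:rank}(i) gives $\delta=\epsilon/6$. Now replace $\partial h$ in \eqref{e:it} by multiplication with the complex number
\[
M=(1-\epsilon^2)\eta-\epsilon^2/c,\qquad\text{where }\ \eta=2\epsilon^{3/2}+i\epsilon^{3/4},\quad c=\epsilon-(1-\epsilon)\eta .
\]
This operator is maximal monotone, because
\[
\operatorname{Re}M\ge\epsilon^{3/2}\big(2(1-\epsilon^2)-(1-\epsilon)^{-2}\big)\ge0 .
\]
Substitution shows that $(z_k,v_k)=(1+\eta)^{-k}(-\epsilon/c,1)$ satisfies \eqref{e:it}. Since $|1+\eta|^2\le1+6\epsilon^{3/2}$, no estimate of the form \eqref{e:main} can hold with $\delta>6\epsilon^{3/2}$.
\end{example}

\section{Examples}\label{s:ex}

\subsection{Total Variation Denoising}

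The first model of \cite[Section 4]{LS} has $f(x)=\frac12\|x-b\|^2$ for a noisy signal $b\in\R^n$. The function $g$ is a multiple of $\|\cdot\|_1$, and $(\A^Tx)_i=x_{i+1}-x_i$ for $1\le i\le n$, with $x_{n+1}=0$. Here $\mu=L_f=1$ and $1\le\|\A\|\le2$. The inverse of $\A^T$ is the upper triangular matrix with all entries $-1$ on and above the diagonal. Its norm lies between $n/\sqrt3$ and $n$, so $n^{-2}\le\lambda\le3n^{-2}$ and $\kA\ge n^2/3$.

The estimates of \cite{LS,CR} thus require at least order $n^2$ iterations per digit, for any step sizes. With
\[
\tau=\frac1{2n},\qquad\sigma=\frac n2,
\]
Corollary \ref{c:rank}(i) gives $\delta\ge1/(12n)$ for every signal, every regularization parameter and every starting point. Primal steps of this order were already suggested in \cite[Section 3.1]{LS}, although the estimate there remains of order $n^2$.

\subsection{Statistical Multiresolution Estimation}

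The second model of \cite[Section 4]{LS} minimizes a smooth convex regularizer $f$ subject to finitely many constraints $|\ip{\omega_i,Ax-b}|\le c_i$, $i=1,\dots,p$. In the formulation used there, each $g_i$ is the indicator function of a slab and each $A_i$ equals $A^T$. For $p\ge2$ the mapping $\A$ has a nontrivial kernel, so $\delta_{LS}=0$.

Assume, as in \cite{LS}, that the problem has a solution at which $f$ is pointwise quadratically supportable. The constraints are polyhedral, so multipliers exist and Assumption \ref{a:1}(iii) holds. Proposition \ref{p:growth}(ii) provides $\nu>0$. Theorem \ref{t:main} then gives linear convergence of the primal and dual iterates, and Corollary \ref{c:post} bounds $\|x^k-\hat x\|$ by a fixed multiple of the step $\|u^{k+1}-u^k\|_H$. The function $f$ need not be piecewise linear-quadratic. In this application $\nu$ comes from Robinson's theorem and is not explicit.

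\appendix
\section{Appendix}

Corollary \ref{c:rank} attains the optimal order $\kappa:=\sqrt{\kappa_f\kA}$ when $\kA\ge\kappa_f$. For $\kA\le\kappa_f$ we use the accelerated PAPC iteration studied by Condat, Sadiev and Richt\'arik \cite{CSR}, with a constant momentum parameter. We restart it, as is customary under quadratic growth \cite{NNG}.

Let $\lambda>0$, let $\nabla f$ be globally $L_f$-Lipschitz, and put
\[
\Psi(x,y)=2D_f(x)+\frac\lambda{3L_f}\|y-\hat y\|^2 .
\]
Let \eqref{e:pqs} hold with constant $\mu$ on the bounded set $\{x:2D_f(x)\le\Psi(u^0)\}$. Choose
\[
\tau=\frac1{\sqrt{\mu L_f\kA}},\qquad\sigma=\frac1{\tau\|\A\|^2},\qquad\theta=\frac1{2\tau L_f},\qquad N=\lceil6\kappa\rceil .
\]
A \emph{cycle} starts from $u^0$ and $\tilde x^0=x^0$. For $k=1,\dots,N$ it performs a PAPC step with $\nabla f(x^{k-1})$ replaced by $\nabla f((1-\theta)\tilde x^{k-1}+\theta x^{k-1})$, and then sets $\tilde x^k=(1-\theta)\tilde x^{k-1}+\theta x^k$. It returns $u^+=\frac1N\sum_{k=1}^N(\tilde x^{k-1},y^k)$.

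\begin{proposition}
If $\kA\le\kappa_f$, then $\Psi(u^+)\le\frac12\Psi(u^0)$. Repeating the cycle therefore produces a point with $\|x-\hat x\|\le\varepsilon$ after $O(\sqrt{\kappa_f\kA}\log(1/\varepsilon))$ steps.
\end{proposition}

\begin{proof}
We use the rescaled variables. Here $\ell=\tau L_f=\kappa/\kA\in[1,\kappa]$, $\theta=1/(2\ell)$, $\tau\mu=1/\kappa$ and $\Psi=2F(z)+\|v\|^2/(3\kappa)$. Relations \eqref{e:it} and \eqref{e:energy} hold with $s_k=\nabla F((1-\theta)\tilde z_{k-1}+\theta z_{k-1})$. Put $e_k=z_{k-1}-z_k$. The descent lemma and the Fenchel--Young inequality give
\begin{align*}
F(\tilde z_k)&\le\ip{s_k,\tilde z_k}-F^*(s_k)+\tfrac{\ell\theta^2}2\|e_k\|^2\\
&\le(1-\theta)F(\tilde z_{k-1})+\theta\big(\ip{s_k,z_k}-F^*(s_k)\big)+\tfrac\theta4\|e_k\|^2 .
\end{align*}
Let $E_k=d_k^2+\frac2\theta F(\tilde z_k)$. Combining the last estimate with \eqref{e:energy} and $2F^*(s_k)\ge\|s_k\|^2/\ell$, we obtain
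\[
2F(\tilde z_{k-1})+\tfrac1\ell\|s_k\|^2+\tfrac12\|e_k\|^2\le E_{k-1}-E_k .
\]
By the Cauchy--Schwarz inequality,
\[
\|v_k\|^2\le\kA\|Bv_k\|^2=\kA\|e_k-s_k\|^2\le\kA(\ell+2)\big(\tfrac1\ell\|s_k\|^2+\tfrac12\|e_k\|^2\big),
\]
and $\kA(\ell+2)\le3\kappa$. Hence $\Psi(\tilde x^{k-1},y^k)\le E_{k-1}-E_k$. Summing over $k$ and using the convexity of $\Psi$ yields
\[
N\Psi(u^+)\le E_0\le\|z_0\|^2+4\ell F(z_0)+\|v_0\|^2\le3\kappa\Psi(u^0),
\]
where the last step uses $\|z_0\|^2\le2\kappa F(z_0)$ and $\ell\le\kappa$. This proves the first claim. Since $\Psi$ decreases, all restart points stay in the set where \eqref{e:pqs} holds, and at these points $\mu\|x-\hat x\|^2\le\Psi(x,y)$. The second claim follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AG} F.~J. Arag\'on Artacho and M.~H. Geoffroy. Characterization of metric regularity of subdifferentials. \emph{J. Convex Anal.} 15 (2008), 365--380.

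\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40 (2011), 120--145.

\bibitem{CHZ} P.~Chen, J.~Huang and X.~Zhang. A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration. \emph{Inverse Problems} 29 (2013), 025011.

\bibitem{CR} L.~Condat and P.~Richt\'arik. RandProx: primal-dual optimization algorithms with randomized proximal updates. arXiv:2207.12891.

\bibitem{CSR} L.~Condat, A.~Sadiev and P.~Richt\'arik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245.

\bibitem{DST} Y.~Drori, S.~Sabach and M.~Teboulle. A simple algorithm for a class of nonsmooth convex-concave saddle-point problems. \emph{Oper. Res. Lett.} 43 (2015), 209--214.

\bibitem{Fer} O.~Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041.

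\bibitem{KB} D.~Kovalev and E.~Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.

\bibitem{LFP} P.~Latafat, N.~M. Freris and P.~Patrinos. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. arXiv:1706.02882.

\bibitem{LRP} L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26 (2016), 57--95.

\bibitem{LG} M.~Li and P.~Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727.

\bibitem{LY} Z.~Li and M.~Yan. A primal-dual algorithm with optimal stepsizes and its application in decentralized consensus optimization. arXiv:1711.06785.

\bibitem{LV} I.~Loris and C.~Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. \emph{Inverse Problems} 27 (2011), 125007.

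\bibitem{LS} D.~R. Luke and R.~Shefi. A globally linearly convergent method for pointwise quadratically supportable convex-concave saddle point problems. arXiv:1702.08770.

\bibitem{LTT} D.~R. Luke, M.~Teboulle and N.~H. Thao. Necessary conditions for linear convergence of iterated expansive, set-valued mappings. \emph{Math. Program.} 180 (2020), 1--31.

\bibitem{NNG} I.~Necoara, Yu.~Nesterov and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.} 175 (2019), 69--107.

\bibitem{Rob} S.~M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.} 14 (1981), 206--214.

\bibitem{VA} R.~T. Rockafellar and R.~J-B Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{SCKR} A.~Salim, L.~Condat, D.~Kovalev and P.~Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. In \emph{Proc. AISTATS}, 2022.

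\bibitem{SCMR} A.~Salim, L.~Condat, K.~Mishchenko and P.~Richt\'arik. Dualize, split, randomize: toward fast nonsmooth optimization algorithms. arXiv:2004.02635.

\bibitem{VMC} M.-L. Vladarean, Y.~Malitsky and V.~Cevher. A first-order primal-dual method with adaptivity to local smoothness. arXiv:2110.15148.

\bibitem{ZF} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} 6 (1968), 89--108.

\end{thebibliography}
\end{document}
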